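\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{How many eigenvalues can exceed the sparse PCA optimum?\\ A cube law for nonnegative covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis (SPCA) seeks a direction of largest variance that uses at most $k$ of $n$ features. Dey, Mazumder and Wang compute dual bounds for SPCA with a convex integer program that needs integer variables only for the eigenvalues lying above the optimal value. We ask how many such eigenvalues there can be. For general covariance matrices the answer is $n-k$. We show that when no two features are negatively correlated, the answer is $n/R^3$ up to powers of $\log R$, where $R=\log k/\log(n/k)$ and $k$ ranges from $n^{2/3}$ to a small constant fraction of $n$. The upper bound makes no assumption on the sizes of the entries. It also holds with $R=\log k/\log\Delta$ when each feature is correlated with at most $\Delta$ others. The lower bound comes from random graphs, whose small subgraphs we show to have spectral radius strictly below that of the regular tree. As a consequence of the upper bound, the second eigenvalue of a connected graph of bounded degree has multiplicity $O(n(\log\log n)^6/\log^3 n)$, for arbitrary positive edge weights. This improves the bound $O(n/\log\log n)$ of Jiang, Tidor, Yao, Zhang and Zhao.
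\end{abstract}

\section{Introduction}
Principal component analysis summarizes $n$ features with covariance matrix $A$ by a unit vector $x$ that maximizes $x^\top Ax$. If $x$ is to be read as a short list of features, its support has to be restricted, and one arrives at
\begin{equation}\label{eq:spca}
\lambda^k(A)\triangleq\max_{\|x\|_2=1,\ \|x\|_0\le k}x^\top Ax. \tag{SPCA}
\end{equation}
This problem is NP-hard \cite{CPR}, so dual bounds are needed to judge heuristic solutions.

Dey, Mazumder and Wang \cite{DMW} obtain dual bounds from a convex integer program (IP); see \cite{DMoW} for an extension to several components. They fix a number $\lambda\le\lambda^k(A)$ and use the eigenpairs $(\lambda_i,v_i)$ of $A$ to write, for unit $x$,
\[
x^\top Ax=\lambda+\sum_{i=1}^n(\lambda_i-\lambda)(v_i^\top x)^2 .
\]
The terms with $\lambda_i\le\lambda$ are concave, and the cardinality constraint is relaxed to $\|x\|_1\le\sqrt k$. Integer variables are therefore needed only for the terms with $\lambda_i>\lambda$. With the best choice of $\lambda$, the number of these terms is
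\[
r_k(A)\triangleq\bigl|\{i:\lambda_i>\lambda^k(A)\}\bigr| .
\]
The tables of \cite{DMW} report this count, with a heuristic value in place of $\lambda^k(A)$, and it never exceeds three. How large can it be?

For arbitrary covariance matrices the answer is $n-k$; see \cite[Theorem 1]{JMPP}. Interlacing gives the upper bound. The projector onto a generic subspace of dimension $n-k$ attains it, since such a subspace contains no nonzero $k$-sparse vector. This example uses covariances of both signs. We study the class in which all covariances are nonnegative, possibly after changing the signs of some features. It is a natural model for returns of stocks in a common market, and it contains all weighted graphs. In this class $r_k(A)\le1$ when $k\ge n/2$, as one sees by splitting a second eigenvector into its positive and negative parts. At the other end, $r_1(A)$ can be $n-2$ \cite{CFJK}.

Our goal is to determine what happens in between. We find that the worst case has order
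\[
n\left(\frac{\log(n/k)}{\log n}\right)^3
\]
up to lower-order logarithmic factors.

We know of no earlier study of this question. The closest results come from two lines of work in spectral graph theory. Arora, Barak and Steurer \cite{ABS} show that a random walk with many large eigenvalues has a small set that it rarely leaves. Their argument loses a factor between the eigenvalues and the value attained on the set, whereas $r_k(A)$ allows no loss. Jiang, Tidor, Yao, Zhang and Zhao \cite{JTYZZ} use the spectral radii of small subgraphs to bound the second eigenvalue multiplicity of a connected graph of bounded degree by $O(n/\log\log n)$. McKenzie, Rasmussen and Srivastava \cite{MRS} obtain $n/\log^{1/5-o(1)}n$ for the normalized adjacency matrix. These proofs estimate traces of powers, so they also count eigenvalues that are merely close to the threshold. Haiman, Schildkraut, Zhang and Zhao \cite{HSZZ} show that there can be $\Omega(n/\log\log n)$ of those. We work instead with the inertia of $\lambda I-A$, which is unchanged by congruence.

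\section{Main results}
All matrices denoted $A$, $M$ or $H$ are real and symmetric. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\nu(M)$ is the number of nonpositive eigenvalues of $M$. We write $[n]=\{1,\dots,n\}$, $M_S$ for the principal submatrix on $S$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\le$ between vectors or matrices is entrywise. Indices $v\ne w$ are \emph{neighbors} in $M$ if $M_{vw}\ne0$, and the \emph{degree} of $M$ is the largest number of neighbors of an index. A graph is identified with its adjacency matrix. Adding a multiple of $I$ does not change $r_k$, so positive semidefiniteness plays no role in the theorems.

Section~\ref{sec:upper} states the upper bound and Section~\ref{sec:lower} its converse. Sections~\ref{sec:ip} and~\ref{sec:mult} give the consequences for the convex IP and for eigenvalue multiplicities.

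\subsection{Number of eigenvalues above the SPCA optimum}\label{sec:upper}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $A$ be an $n\times n$ matrix with nonnegative off-diagonal entries, let $k\le n$ and $\Delta\ge2$, and suppose that
\[
\text{(a) $A$ has degree at most $\Delta$,}\qquad\text{or}\qquad\text{(b) $n/k\le\Delta$.}
\]
If $R=\log k/\log\Delta\ge2$, then
\[
r_k(A)\le C\,n\,\frac{\log^6R}{R^3}.
\]
\end{theorem}
Section~\ref{sec:proof1} contains the proof. In case (b) the matrix may be dense, and in both cases its entries may be of very different sizes.

The regular tree suggests where the exponent comes from. A set of $k$ vertices reaches depth about $R$, and its spectral radius falls short of the top of the spectrum by a fraction of about $R^{-2}$. The spectral density vanishes like a square root, so this window has mass about $R^{-3}$. Theorem~\ref{thm:upper} says that no weighted graph does much worse.

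\subsection{Tightness of the exponent}\label{sec:lower}
\begin{theorem}\label{thm:lower}
There are absolute constants $c,\delta>0$ such that the following hold for $1\le k\le\delta n$.
\begin{itemize}
\item[(a)] Some $10$-regular graph $A$ on $n$ vertices has $r_k(A)\ge cn/\log^3n$.
\item[(b)] If $R=\log k/\log(n/k)\ge2$, some graph $A$ on $n$ vertices has $r_k(A)\ge cn/(R\log R)^3$.
\end{itemize}
\end{theorem}
The proof is in Section~\ref{sec:proof2}. Thus the exponent $3$ is optimal in both cases of Theorem~\ref{thm:upper}. We do not know the correct power of $\log R$. For $k=\lfloor\delta n\rfloor$ the worst case is $n/\log^{3+o(1)}n$. Since $r_k$ is nonincreasing in $k$, the worst case is $o(n)$ exactly when $k=n^{1-o(1)}$.

The main step is a deterministic statement about graphs whose small subgraphs have few edges. Call a graph on $n$ vertices \emph{$(q,k)$-sparse} if every set of $m\le k$ vertices spans at most $\bigl(1+5/\log_q(n/m)\bigr)m$ edges.

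\begin{proposition}\label{prop:radius}
There is an absolute constant $K\ge100$ with the following property. Let $q\ge9$ be an integer and $1\le k\le n/q^K$. Every $(q,k)$-sparse graph $\Gamma$ on $n$ vertices of degree at most $q+1$ satisfies
\[
\lambda^k(\Gamma)\le(2-\epsilon)\sqrt q,\qquad\text{where }\epsilon=(12\log_qn)^{-2}.
\]
\end{proposition}
Proposition~\ref{prop:radius} is proved in Appendix~\ref{app:radius}. Ganguly, McKenzie, Mohanty and Srivastava \cite{GMMS} also bound the spectral radii of small subgraphs of random regular graphs, by a number slightly above the value for the tree. For our purpose the bound must fall below that value.

\subsection{Size of the convex integer programming model}\label{sec:ip}
Let $A$ be a covariance matrix as in Theorem~\ref{thm:upper}, and let $r$ be the integer part of the bound given there. If $r<n$, then $\lambda_{r+1}\le\lambda^k(A)$. Hence $\lambda=\lambda_{r+1}$ is an admissible threshold for the model of \cite{DMW}, and no primal heuristic is needed to find it. With $2N+1$ splitting points per direction, the model then has at most $(2N+1)r$ binary variables. For fixed $N$ and $k=\Omega(n)$ this is $O(n/\log^{3-o(1)}n)$, against $n$ for the usual formulation with one binary variable per feature. By Theorem~\ref{thm:lower}, no rule for choosing $\lambda\le\lambda^k(A)$ improves the exponent. These are asymptotic worst-case statements with large constants, and they do not account for the particular counts observed in \cite{DMW}.

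\subsection{Eigenvalue multiplicities}\label{sec:mult}
\begin{proposition}\label{prop:mult}
Fix $\Delta$ and $j$. Let $A$ be an $n\times n$ matrix with nonnegative off-diagonal entries whose graph is connected and has degree at most $\Delta$. Then $\lambda_j(A)$ has multiplicity
\[
O_{\Delta,j}\bigl(n(\log\log n)^6/\log^3n\bigr).
\]
\end{proposition}
Proposition~\ref{prop:mult} is proved in Appendix~\ref{app:mult}. It covers adjacency matrices, normalized adjacency matrices and negatives of weighted Laplacians, so it improves the bounds on exact multiplicity in both \cite{JTYZZ} and \cite{MRS}.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof1}
A \emph{Z-matrix} is a symmetric matrix with nonpositive off-diagonal entries. We prove the following statement and apply it to $M=\lambda I-A$.

\begin{proposition}\label{prop:main}
There is an absolute constant $C_0$ with the following property. Let $0<\theta\le1/10$, $\Delta\ge2$ and $k\le n$. Let $M$ be an $n\times n$ Z-matrix with $M_S\succ0$ whenever $|S|\le k$. Suppose that (a) $M$ has degree at most $\Delta$, or (b) $n/k\le\Delta$. If
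\[
\log k\ge C_0\,\theta^{-1}\log(1/\theta)\log(\Delta/\theta),
\]
then $\nu(M)\le13\,\theta^3n$.
\end{proposition}

We rescale $M$ so that the columns of the local inverses of $M+I$ have squared norm $\theta^3$, after dropping very small entries. That the norms are at least $\theta^3$ forces these columns to be concentrated on small sets. That they are at most $\theta^3$ then bounds the inertia. Throughout the section, let
\begin{gather*}
\Delta_1=\Delta^2\theta^{-74},\qquad \kappa=\theta^9/\Delta_1,\qquad J=\lceil5/\theta\rceil,\qquad h=\lceil10\log_2(1/\theta)\rceil,\\
\tau=\kappa^{2Jh+2},\qquad b=\lceil\tau^{-2}\rceil .
\end{gather*}
Then $b\ge\Delta_1^2\theta^{-18}$ and $\log b=O(\theta^{-1}\log(1/\theta)\log(\Delta/\theta))$. We choose $C_0$ so that $k\ge b^9$.

\subsection{Inverses of Z-matrices}
Let $H$ be a Z-matrix. Put $a_{vw}=-H_{vw}$ for $v\ne w$ and $a_{vv}=0$. When $H_S\succ0$, let $G^S$ be $H_S^{-1}$ padded with zeros, and let $d_v(S)=1/G^S_{vv}$ for $v\in S$. By the Perron--Frobenius theorem, the Neumann series for $H_S^{-1}$ converges. Thus $G^S_{vw}$ is the total weight of the walks from $v$ to $w$ in $S$, where a walk receives a factor $a_{yz}$ for each step and $1/H_{yy}$ for each visit. We use the following standard facts.

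\begin{itemize}
\item[(F1)] $G^S$ is nonnegative and increases with $S$ and with $a$. Moving entries of $a$ toward zero preserves positive definiteness. Cutting walks at their first visit to $v$ shows that $G^Se_v/G^S_{vv}$ increases with $S$, and that $G^S_{wy}\ge G^S_{wv}G^S_{vy}/G^S_{vv}$.

\item[(F2)] $d_v(S)$ is the minimum of $x^\top Hx$ over $x$ supported in $S$ with $x_v=1$. It also equals $H_{vv}$ minus the total weight of the \emph{excursions} in $S$. These are the nontrivial walks from $v$ to $v$ with no other visit to $v$, weighted without the two end factors. So if $v\in B$, then $d_v(S\cap B)-d_v(S)$ is the weight of the excursions in $S$ that leave $B$.

\item[(F3)] (Maximum principle.) If $Hz$ vanishes on $S$ and $z\ge0$ outside $S$, then $z\ge0$.

\item[(F4)] If $v\neq w$ and $G^S_{vv},G^S_{ww}\ge\gamma$ with $0<\gamma\le1$, then $\min\{a_{vw},1\}\le2\gamma^{-2}G^S_{vw}$. This is clear if $G^S_{vw}\ge\gamma/2$. Otherwise use $a_{vw}\le G^S_{vw}/(G^S_{vv}G^S_{ww}-(G^S_{vw})^2)$, whose right side is minus the off-diagonal entry of the Schur complement of $H_S$ onto $\{v,w\}$.

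\item[(F5)] If $H_S\succeq I$, then $\|G^Se_v\|^2\le G^S_{vv}\le1$. In particular all entries of $G^S$ are at most $1$.
\end{itemize}

\subsection{Localization}
The next lemma is the source of the exponent $3$. Averaging cutoffs over disjoint bands, as we do in its proof, is the idea behind the Nash-Williams inequality for electrical networks \cite{NW}.

\begin{lemma}\label{lem:loc}
Let $H\succeq I$ be a Z-matrix of degree at most $\Delta_1$ on an index set $D$, and let $G=H^{-1}$. Fix $o\in D$, and put $\psi=Ge_o$ and $B=\{v:\psi_v\ge\tau\}$. Suppose that $\|Ge_y\|^2\ge\theta^3$ whenever $y=o$, $y\in B$, or $y$ has a neighbor in $B$. Then $d_o(B)-d_o(D)\le\theta^3$.
\end{lemma}
\begin{proof}
For $1\le j\le Jh+1$ define
\[
U_j=\{v:\psi_v\ge\kappa^{2j}\},\qquad L_j=\{v:\psi_v<\kappa^{2j+1}\},\qquad m_j=\sum_{v\notin U_j}\psi_v^2 .
\]
By (F5), $\psi_o\ge\theta^3$ and $m_1\le1$. Hence $o\in U_1\subseteq U_2\subseteq\dots\subseteq U_{Jh+1}=B$. Note that $H\psi=e_o$ vanishes outside $U_1$.

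\emph{Step 1: steep pairs.} Call $(w,y)$ \emph{steep} if $w\in B$, $y$ is a neighbor of $w$, and $\psi_y<\kappa\psi_w$. By (F1) and (F5), $\psi_y\ge\psi_wG_{wy}$, so a steep pair has $G_{wy}<\kappa$. Since $G_{ww},G_{yy}\ge\theta^3$, (F4) gives $a_{wy}\le2\theta^{-6}\kappa=2\theta^3/\Delta_1$. Therefore
\[
\beta\triangleq\sum_{(w,y)\text{ steep}}a_{wy}\psi_w\psi_y\le2\theta^3\kappa\|\psi\|^2\le2\theta^{12}.
\]

\emph{Step 2: one band.} For $j\le Jh$, let $x^j$ be the vector that equals $0$ on $U_j$, equals $\psi$ on $L_j$, and satisfies $(Hx^j)_v=0$ at all other $v$. By (F3), $0\le x^j\le\psi$. We claim that
\begin{equation}\label{eq:band}
(x^j)^\top Hx^j\le\frac{m_j-m_{j+1}}{\theta^2}+\frac{2m_j}{\theta}+\beta .
\end{equation}

Put $F=D\setminus U_j$ and $G'=G^F$. Let $\mu^j$ equal $Hx^j$ on $F$ and $0$ elsewhere. Then $x^j=G'\mu^j$, the vector $\mu^j$ is supported on $L_j$, and $(x^j)^\top Hx^j=\sum_{y\in L_j}\mu^j_y\psi_y$. For $y\in L_j$ we have $\mu^j_y=\sum_wa_{yw}(\psi_w-x^j_w)$, so
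\[
0\le\mu^j_y\le\sum_{w\notin L_j}a_{yw}\psi_w .
\]
If $y\notin U_{j+1}$, every pair $(w,y)$ contributing to this sum is steep. Thus
\begin{equation}\label{eq:far}
\sum_{y\notin U_{j+1}}\mu^j_y\psi_y\le\beta .
\end{equation}
The remaining indices $y\in L_j\cap U_{j+1}$ are of two kinds.
\begin{enumerate}
\item Suppose $G'_{yy}\ge\theta^2$. Then $\psi_y=x^j_y\ge G'_{yy}\mu^j_y$, so $\mu^j_y\psi_y\le\psi_y^2/\theta^2$. These indices lie in $U_{j+1}\setminus U_j$, so they contribute at most $(m_j-m_{j+1})/\theta^2$.

\item Suppose $G'_{yy}<\theta^2$. Let $z=Ge_y-G'e_y$. Then $Hz$ vanishes on $F$, and for $w\in U_j$ we have $z_w=G_{wy}\le1\le\kappa\psi_w/\psi_y$. By (F3), $z\le\kappa\psi/\psi_y$. Hence
\[
\|z\|^2\le z^\top Hz=G_{yy}-G'_{yy}=z_y\le\kappa ,
\]
and so $\|G'e_y\|^2\ge(\theta^{3/2}-\sqrt\kappa)^2\ge\theta^3/2$. Applying (F3) on $F\setminus\{y\}$ gives $\psi\ge\psi_yG'e_y/G'_{yy}$. It follows that
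\[
(G'\psi)_y\ge\psi_y\,\frac{\|G'e_y\|^2}{G'_{yy}}\ge\frac\theta2\,\psi_y .
\]
These indices therefore contribute at most $\frac2\theta(\mu^j)^\top G'\psi=\frac2\theta(x^j)^\top\psi\le2m_j/\theta$.
\end{enumerate}
This proves \eqref{eq:band}.

\emph{Step 3: averaging bands.} If $i<j$, then $x^j$ is supported outside $U_{i+1}$, so $(x^j)^\top Hx^i\le\beta$ by \eqref{eq:far}. For $j\le J(h-1)+1$, let $\bar x=(x^j+\dots+x^{j+J-1})/J$. This vector equals $\psi$ outside $U_{j+J}$. Using $H\succeq I$ and summing \eqref{eq:band}, whose first term telescopes, we get
\[
m_{j+J}\le\bar x^\top H\bar x\le\Bigl(\frac1{J^2\theta^2}+\frac2{J\theta}\Bigr)m_j+\beta\le\frac{m_j}2+\beta .
\]
Apply this for $j=1,J+1,\dots,J(h-1)+1$. The last vector $\bar x$ vanishes at $o$, equals $\psi$ outside $B$, and satisfies $\bar x^\top H\bar x\le2^{-h}+2\beta\le\theta^9$. Now $(\psi-\bar x)/\psi_o$ is supported in $B$ and equals $1$ at $o$, and $\bar x^\top H\psi=\bar x_o=0$. By (F2),
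\[
d_o(B)\le\frac{\psi_o+\bar x^\top H\bar x}{\psi_o^2}\le d_o(D)+\theta^3 .\qedhere
\]
\end{proof}

\subsection{Scaling and perturbing the matrix}
Let $M$ be as in Proposition~\ref{prop:main}. Put $\eta=0$ if (a) holds, and $\eta=\theta^{22}/\Delta$ otherwise. Congruence by a positive diagonal matrix changes neither the hypotheses on $M$ nor $\nu(M)$.

\begin{lemma}\label{lem:scale}
After such a congruence the following holds. Let $E$ have zero diagonal and off-diagonal entries $E_{vw}=\min\{-M_{vw},\eta\}$, and let $H=M+E+I$. Then $H$ is a Z-matrix, $H_S\succ I$ for $|S|\le k$, and its inverses $G^S$ satisfy
\begin{equation}\label{eq:norm}
\max_{S\ni v,\ |S|\le b^4}\|G^Se_v\|^2=\theta^3\qquad\text{for every }v\in[n].
\end{equation}
\end{lemma}
\begin{proof}
For $\omega$ in the box $\prod_v[0,\sqrt{M_{vv}}]$, let $M(\omega)$ have diagonal entries $M_{vv}+\omega_v^2$ and off-diagonal entries $\min\{M_{vw}+\eta\omega_v\omega_w,0\}$. By (F1), $M(\omega)-\operatorname{diag}(\omega)^2$ is positive definite on every set of size at most $k$. So the functions
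\[
f_v(\omega)=\max_{S\ni v,\ |S|\le b^4}\ \sum_{w\in S}\Bigl(\omega_v\omega_w\bigl[(M(\omega)_S)^{-1}\bigr]_{vw}\Bigr)^2
\]
are continuous. We have $f_v=0$ when $\omega_v=0$. Taking $S=\{v\}$ shows that $f_v\ge1/4$ when $\omega_v=\sqrt{M_{vv}}$.

The Poincar\'e--Miranda theorem \cite{Kulpa} says that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $v$, its $v$th coordinate is negative on one of the two facets normal to $e_v$ and positive on the other. Hence some $\omega$ has $f_v(\omega)=\theta^3$ for all $v$, and its entries are positive. With $\Omega=\operatorname{diag}(\omega)$, replace $M$ by $\Omega^{-1}M\Omega^{-1}$. Then $H=\Omega^{-1}M(\omega)\Omega^{-1}$ has the stated properties.
\end{proof}

From now on $M$, $E$ and $H$ are as in Lemma~\ref{lem:scale}, and $S_v$ is a set attaining the maximum in \eqref{eq:norm}. By (F1) and (F5),
\begin{equation}\label{eq:heavy}
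G^D_{vv}\ge\|G^De_v\|^2\ge\theta^3\qquad\text{whenever }S_v\subseteq D,\ |D|\le k .
\end{equation}

\begin{lemma}\label{lem:deg}
$H$ has degree at most $\Delta_1$, and $\|E\|_F^2\le\theta^3n$.
\end{lemma}
\begin{proof}
This is immediate if (a) holds, so assume (b) and $\eta=\theta^{22}/\Delta$.

We first replace $S_v$ by a much smaller set. Let $D=\bigcup_{y\in S_v}S_y$, which has size at most $b^8\le k$. Write $G=G^D$ and $c_y=G_{vy}^2/(G_{vv}G_{yy})$. By \eqref{eq:heavy} and (F5), $\sum_{y\in S_v}c_y\le\theta^{-3}$. So $T_v=\{y\in S_v:c_y\ge1/2\}$ contains $v$ and has size at most $2\theta^{-3}$. For $y\in S_v\setminus T_v$ we have $G^{D\setminus\{y\}}_{vv}=(1-c_y)G_{vv}$. By (F2), the excursions from $v$ in $D$ that visit $y$ have total weight
\[
\frac{c_y}{(1-c_y)G_{vv}}\le2\theta^{-3}c_y .
\]
Every excursion in $S_v$ that leaves $T_v$ visits such a $y$. Therefore
\[
d_v(T_v)\le d_v(S_v)+2\theta^{-6}\le\theta^{-3}+2\theta^{-6}\le\theta^{-7}.
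\]

Let $m=\lfloor\theta^3k/2\rfloor$, so that $m-1\ge\theta^4k>\Delta_1$. Let $X$ have zero diagonal and off-diagonal entries $X_{vw}=\min\{-M_{vw},1\}$. Given a set $P$ of size at most $m$, let $\tilde G$ be the inverse of the principal submatrix of $M+I$ on $\bigcup_{v\in P}T_v$, a set of size at most $k$. Then $\tilde G\preceq I$, and $\tilde G_{vv}\ge\theta^7$ for $v\in P$ by (F1). Applying (F4) to $M+I$ gives $0\le X_P\le2\theta^{-14}\tilde G_P$. Hence
\[
\lambda^m(X)\le\theta^{-15}.
\]

Testing this on the indicator vector of a uniformly random set of size $m$ yields
\[
\sum_{v,w}X_{vw}\le\frac{\theta^{-15}n^2}{m-1}\le\theta^{-19}\Delta n .
\]
Since $E_{vw}^2\le\eta X_{vw}$, we get $\|E\|_F^2\le\theta^3n$.

Finally, neighbors $v,w$ in $H$ have $X_{vw}\ge\eta$. An index together with $j\le m-1$ of its neighbors therefore gives $\eta\sqrt j\le\lambda^m(X)$, so $j\le\Delta_1$. As $m-1>\Delta_1$, the degree is at most $\Delta_1$.
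\end{proof}

\subsection{Counting eigenvalues}
Define
\[
B_v=\{w: G^S_{vw}\ge\tau\text{ for some }S\text{ with }|S|\le b^7\}.
\]
Then $v\in B_v$, and $w\in B_v$ if and only if $v\in B_w$. Moreover $|B_v|\le b$. Indeed, given $b+1$ elements of $B_v$, the union $S$ of their witnessing sets would have size at most $k$ and satisfy $\|G^Se_v\|^2\ge(b+1)\tau^2>1$, contrary to (F5). Let $B_v^+$ consist of $B_v$ and all its neighbors in $H$. By Lemma~\ref{lem:deg}, $|B_v^+|\le b^2$.

\begin{lemma}\label{lem:pivot}
If $v\in S$ and $|S|\le b^4$, then $d_v(S\cap B_v)-d_v(S)\le\theta^3$.
\end{lemma}
\begin{proof}
The set $D=S\cup\bigcup_{y\in B_v^+}S_y$ has size at most $b^7$. So $B=\{w:G^D_{vw}\ge\tau\}$ is contained in $B_v$. By \eqref{eq:heavy}, Lemma~\ref{lem:loc} applies to $H_D$ with $o=v$. Thus the excursions in $D$ that leave $B$ have weight at most $\theta^3$. They include all excursions in $S$ that leave $B_v$.
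\end{proof}

The triangular matrix in the next proof is the sparse approximate inverse Cholesky factor of Vecchia \cite{Vecchia} and of Kolotilina and Yeremin \cite{KY}. We use it although $H$ itself may be indefinite.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $P_v=B_v\cap[v]$, and let $\Phi$ be the matrix with columns
\[
\phi^v=G^{P_v}e_v\big/\sqrt{G^{P_v}_{vv}} .
\]
It is nonnegative, triangular and invertible, and $(\phi^v)^\top H\phi^v=1$. All entries of $H\phi^v$ other than the $v$th are nonpositive, and $\phi^w_v=0$ for $w<v$. Hence
\[
\Phi^\top H\Phi=I-Q,
\]
where $Q$ is symmetric and nonnegative with zero diagonal.

\emph{The matrix $Q$ is small.} Fix $v$, and put $\alpha=\sum_{w<v}Q_{vw}^2$ and $x=\phi^v+\sum_{w<v}Q_{vw}\phi^w$. Since $Q\ge0$,
\[
x^\top Hx\le1-2\alpha+\alpha=1-\alpha .
\]
If $Q_{vw}\ne0$, then $B_w$ meets $B_v^+$. So $w$ lies in $\bigcup_{y\in B_v^+}B_y$, a set of size at most $b^3$ that contains $v$. Let $S$ be the union of $P_v$ and the sets $P_w$ with $w<v$ and $Q_{vw}\ne0$. Then $|S|\le b^4$, $S\cap B_v=P_v$, and $x$ is supported in $S$ with $x_v^2=1/d_v(P_v)$. By (F2), Lemma~\ref{lem:pivot} and $d_v(P_v)\ge1$,
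\[
x^\top Hx\ge d_v(S)/d_v(P_v)\ge1-\theta^3 .
\]
Thus $\alpha\le\theta^3$, and summing over $v$ gives $\|Q\|_F^2\le2\theta^3n$.

\emph{The matrix $\Phi^\top\Phi$ is small.} Fix $y$, and now let $S=\bigcup_{v\in B_y}P_v$, which has size at most $b^2$. For $v\in S$, define $\tilde\phi^v$ like $\phi^v$ but with $S\cap[v]$ in place of $P_v$. These vectors form an $H$-orthonormal basis of $\mathbb R^S$, so $\sum_{v\in S}\tilde\phi^v(\tilde\phi^v)^\top=G^S$. For $v\in B_y$ we have $\phi^v\le\tilde\phi^v$, because both $G^P_{vv}$ and $G^Pe_v/G^P_{vv}$ increase with $P$. Therefore
\[
0\le\Phi\Phi^\top e_y=\sum_{v\in B_y}\phi^v_y\,\phi^v\le G^Se_y .
\]
By \eqref{eq:norm}, $\|\Phi^\top\Phi\|_F^2=\|\Phi\Phi^\top\|_F^2\le\theta^3n$.

\emph{Conclusion.} Symmetric matrices satisfy $\nu(I-X)\le\|X\|_F^2$ and $\nu(X+Y)\le\nu(X)+\nu(Y)$. We have $M=(H-2I)+(I-E)$, and $H-2I$ is congruent to $I-Q-2\Phi^\top\Phi$. So
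\[
\nu(M)\le\|Q+2\Phi^\top\Phi\|_F^2+\|E\|_F^2\le\bigl((2+\sqrt2)^2+1\bigr)\theta^3n\le13\,\theta^3n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\lambda$ slightly larger than $\lambda^k(A)$. Then $M=\lambda I-A$ is positive definite on all sets of size at most $k$, and $\nu(M)=r_k(A)$. Let $C_1=3\max\{C_0,1\}$ and $\theta=C_1(\log R)^2/R$. If $\theta>1/10$, the claim holds trivially with $C=1000\,C_1^3$. Otherwise $1/\theta\le R$ and $\log(\Delta/\theta)\le3\log\Delta\log R$, so
\[
C_0\,\theta^{-1}\log(1/\theta)\log(\Delta/\theta)\le R\log\Delta=\log k .
\]
Proposition~\ref{prop:main} now gives $r_k(A)\le13\,\theta^3n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof2}
We take $\delta\le9^{-K}$. Since $n\ge1/\delta$, decreasing $\delta$ lets us assume that $n$ is large.

\subsection{Sparsity of random graphs}
Let $q\ge9$ and $k\le n/q^K$. Consider a random graph in which any $f\le2k$ given pairs of vertices are all edges with probability at most $(3q/n)^f$. For $2\le m\le k$, put $f=\lfloor(1+5/\log_q(n/m))m\rfloor+1$, so that $m<f\le2m$. The probability that some $m$ vertices span $f$ edges is at most
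\[
\binom nm\binom{\binom m2}{f}\Bigl(\frac{3q}n\Bigr)^f\le\Bigl(\frac{3n}m\Bigr)^m\Bigl(\frac{5qm}n\Bigr)^f\le(75q^2)^m\Bigl(\frac mn\Bigr)^{f-m}\le\Bigl(\frac{75}{q^3}\Bigr)^m .
\]
The sum over $m$ tends to zero if $q\to\infty$. For $q=9$ it tends to zero as $n\to\infty$ by dominated convergence, because each fixed term is $O(1/n)$. In both cases the graph is $(q,k)$-sparse with probability $1-o(1)$.

\subsection{Bounded degree}
The configuration model of degree $10$ satisfies the hypothesis above with $q=9$. It produces a simple graph with probability bounded away from zero, and that graph is then uniform \cite{Bollobas}. So with probability $1-o(1)$, a uniformly random $10$-regular graph $A$ is $(9,k)$-sparse. Proposition~\ref{prop:radius} then gives $\lambda^k(A/3)\le2-\epsilon$, where $\epsilon=\Theta(1/\log^2n)$.

We use the rigidity theorem of Huang and Yau \cite{HY}. For fixed $d\ge3$ there is $\gamma>0$ such that, with probability $1-o(1)$, a uniformly random $d$-regular graph $A$ has the following property: every eigenvalue of $A/\sqrt{d-1}$ other than the largest is within $n^{-\gamma}$ of the corresponding quantile of the Kesten--McKay law. This law is supported on $[-2,2]$, and its density is at least a positive constant times $\sqrt{4-x^2}$. Hence $\Omega(n\epsilon^{3/2})$ quantiles exceed $2-\epsilon/2$, and $\Omega(n/\log^3n)$ eigenvalues of $A/3$ exceed $2-\epsilon$. This proves (a).

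\subsection{General sparsity levels}
Let $n'=\lfloor n/2\rfloor$ and $q=\lfloor(n'/k)^{1/K}\rfloor$. The assumption $R\ge2$ means $k\ge n^{2/3}$. If $q<\log^{20}n$, then $\log(n/k)=O(\log\log n)$, so $R\log R=\Omega(\log n)$ and (b) follows from (a).

Suppose that $q\ge\log^{20}n$. Then $\epsilon=(12\log_qn')^{-2}$ satisfies $1/\epsilon=O(R^2)=O(\log^2n)$. Consider the binomial random graph on $n'$ vertices with edge probability $(q-q^{2/3})/n'$. With probability $1-o(1)$ it is $(q,k)$-sparse and, by Chernoff's bound, all its degrees lie in $[q-2q^{2/3},q]$. Fix such a graph $\Gamma$. By Proposition~\ref{prop:radius}, $\lambda^k(\Gamma)\le(2-\epsilon)\sqrt q$.

Give the edges of $\Gamma$ independent uniform signs, and let $W$ be the signed adjacency matrix. Then $\mathbb E\operatorname{tr}W^{2t}$ counts the closed walks of length $2t$ that use each edge an even number of times. Group these walks by \emph{shape}, that is, up to relabeling of the vertices.
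\begin{itemize}
\item The number of shapes with $t+1$ vertices is the Catalan number $C_t=\Theta(4^tt^{-3/2})$. Each has between $n'(q-2q^{2/3}-t)^t$ and $n'q^t$ realizations.
\item For $i\ge1$, there are at most $4^t(2t)^{6i}$ shapes with $t+1-i$ vertices, by the count of F\"uredi and Koml\'os \cite{FK} in the form of \cite[Lemma 2.1.23]{AGZ}. Each has at most $n'q^{t-i}$ realizations.
\end{itemize}
Let $Y=\lambda_i(W)^2/(4q)$, with the signs and the index $i$ chosen at random. For $t=O(\log^2n)$ we have $tq^{-1/3}=o(1)$ and $t^6/q=o(t^{-3/2})$. Therefore $\mathbb EY^t=(1+o(1))4^{-t}C_t=\Theta(t^{-3/2})$.

Put $y_0=(1-\epsilon/2)^2$ and $t=\lceil C'/\epsilon\rceil$, where the constant $C'$ is large enough that $y_0^t\,\mathbb EY^t\le\frac12\mathbb EY^{2t}$. Then the event $Y>y_0$ contributes at least half of $\mathbb EY^{2t}$. By the Cauchy--Schwarz inequality,
\[
\Pr(Y>y_0)\ge\frac{(\mathbb EY^{2t})^2}{4\,\mathbb EY^{4t}}=\Omega(t^{-3/2})=\Omega(R^{-3}).
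\]
Since $W$ and $-W$ have the same law, some signing $W$ has $\Omega(n/R^3)$ eigenvalues above $(2-\epsilon)\sqrt q$.

We remove the signs by passing to the $2$-lift, as in \cite{BL}:
\[
A=\frac12\begin{pmatrix}\Gamma+W&\Gamma-W\\ \Gamma-W&\Gamma+W\end{pmatrix}.
\]
This is a graph, and its spectrum contains that of $W$. For $x\in\mathbb R^{2n'}$, put $z_v=(x_v^2+x_{v+n'}^2)^{1/2}$. Then $\|z\|=\|x\|$, $\|z\|_0\le\|x\|_0$ and $x^\top Ax\le z^\top\Gamma z$. So $\lambda^k(A)\le\lambda^k(\Gamma)$, and $r_k(A)=\Omega(n/R^3)$. Adding an isolated vertex when $n$ is odd completes the proof of (b). \qed

\appendix
\section{Proof of Proposition~\ref{prop:radius}}\label{app:radius}
We perform Gaussian elimination and keep track of how much of the graph each remaining vertex has absorbed. For $s\ge1$, let
\[
\sigma(s)=1-\frac1{2+2\log_qs}.
\]
This function is increasing and concave, with values in $[1/2,1)$. For $q\le s\le n^5$ and $t=2\log_qs$,
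\begin{equation}\label{eq:sigma}
\sigma(s/q)+\frac1{\sigma(s)}=2-\frac1{t(t+1)}\le2-\epsilon .
\end{equation}

A \emph{loaded subgraph} is a subgraph $F$ of $\Gamma$ with $m\le k$ vertices, in which each vertex $v$ carries a list of $q+1-\deg_F(v)$ numbers. These numbers are at least $1$ and are called \emph{loads}. Define
\[
M_F=(2-\epsilon)I-\frac1q\operatorname{diag}\Bigl(\sum_{s\text{ a load at }v}\sigma(s)\Bigr)-\frac F{\sqrt q}.
\]
We show by induction on $m$ that $M_F\succeq0$ whenever the sum $\Lambda$ of all loads satisfies
\begin{equation}\label{eq:load}
\Lambda\le n(n/m)^4 .
\end{equation}
An induced subgraph with all loads equal to $1$ has $\Lambda\le(q+1)k\le n$, so this implies the proposition. There is nothing to prove for the empty graph. Otherwise one of three cases applies.

\emph{Case 1: some component is a single vertex or a cycle.} All diagonal entries of $M_F$ are at least $1-\epsilon-1/q\ge2/\sqrt q$. So the block of this component is diagonally dominant. Remove it and apply induction.

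\emph{Case 2: some vertex has degree one.} It carries $q$ loads; let $s$ be their sum. By concavity and \eqref{eq:sigma}, its diagonal entry is at least $2-\epsilon-\sigma(s/q)\ge1/\sigma(s)$. Eliminating it by a Schur complement lowers the diagonal entry of its neighbor by at most $\sigma(s)/q$. So it suffices to delete the vertex and give its neighbor a new load $s$. The sum $\Lambda$ is unchanged, and induction applies.

\emph{Case 3: all degrees are at least two and no component is a cycle.} Put $j=\log_q(n/m)\ge K$ and $\ell=\lfloor j/100\rfloor$. Sparsity gives $\sum_v(\deg_F(v)-2)\le10m/j$. Hence at most $10m/j\le m/10$ vertices have degree above two, and their degrees sum to at most $30m/j$. The other vertices form at most $15m/j$ paths. Cut these paths into pieces of $2\ell$ vertices, discarding at most $2\ell\cdot15m/j\le3m/10$ vertices. This gives at least $m/(4\ell)$ disjoint pieces. By \eqref{eq:load}, one of them has total load
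\[
\Lambda_0\le4\ell\Lambda/m\le4\ell q^{5j}.
\]

Delete the middle edge $uv$ of this piece, and give each of $u$ and $v$ a new load $1$. Since $2x_ux_v\le x_u^2+x_v^2$, it suffices to prove positive semidefiniteness of the new matrix after subtracting a further $q^{-1/2}$ from the diagonal entries at $u$ and $v$. We call such a subtracted amount a \emph{deficit}.

Eliminate the $\ell$ vertices on each side in turn, as in Case 2. A vertex of degree one with load sum $s$ and deficit $\beta\le1/2$ lowers the diagonal entry of its neighbor by at most
\[
\frac1q\cdot\frac1{1/\sigma(s)-\beta}\le\frac{\sigma(s)+2\beta}q .
\]
So it passes on a load $s$ and a deficit $2\beta/q$. After $\ell$ steps, each side leaves a load $s\le\Lambda_0$ and a deficit of at most $(2/q)^\ell\le q^{-\ell/2}$ at a vertex outside the piece.

Now double these two loads. As $2s\le q^{6j}$, each doubling lowers the corresponding diagonal entry by
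\[
\frac{\sigma(2s)-\sigma(s)}q\ge\frac{2\log_q2}{q(2+12j)^2}\ge(13jq)^{-2}.
\]
If $K$ is a large enough absolute constant, this is at least $q^{-\ell/2}$ for all $j\ge K$ and $q\ge9$. The doubling therefore absorbs the deficits, and it suffices to treat the resulting loaded subgraph. It has $m-2\ell$ vertices, and its total load is
\[
\Lambda+\Lambda_0+4\le\Lambda+2\Lambda_0\le\Lambda\Bigl(1+\frac{8\ell}m\Bigr)\le\Lambda\Bigl(\frac m{m-2\ell}\Bigr)^4 .
\]
Thus \eqref{eq:load} still holds, and induction applies. \qed

\section{Proof of Proposition~\ref{prop:mult}}\label{app:mult}
We may assume that $\Delta\ge2$ and that $n$ is large. Put $\lambda=\lambda_j(A)$ and $k=\lfloor\sqrt n\rfloor$. As in \cite{JTYZZ}, we first remove the few regions where the local spectral radius reaches $\lambda$.

Start with $Z=\emptyset$. Suppose that some $S\subseteq[n]\setminus Z$ has $|S|\le k$ and $\lambda_1(A_S)\ge\lambda$. We may take $S$ connected. Since the whole graph is connected, we can add a neighbor to $S$ to obtain a set $S'$. By the Perron--Frobenius theorem, $\lambda_1(A_{S'})>\lambda$. Add to $Z$ all vertices within distance two of $S'$, and repeat.

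The sets $S'$ found in this way are disjoint, and no edge joins two of them. If there were $j$ of them, interlacing would give $\lambda_j(A)>\lambda$. So the process stops with $|Z|\le(j-1)(k+1)(\Delta^2+1)$, and the principal submatrix $A'$ on $[n]\setminus Z$ then has $\lambda^k(A')<\lambda$.

Every $\lambda$-eigenvector of $A$ that vanishes on $Z$ restricts to a $\lambda$-eigenvector of $A'$. The multiplicity of $\lambda$ is therefore at most $|Z|+r_k(A')$. Case (a) of Theorem~\ref{thm:upper}, with $R=\log k/\log\Delta$, gives the stated bound. \qed

\end{document}
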